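# Compressing a two-sided projection: a lifting theorem from matrix–vector products to communication for very tall bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized two-sided Gram–Schmidt replaces the matrix $Y^TX$ of two bases $X,Y\in\mathbb R^{n\times m}$ by the product of their sketches. We ask whether some other compression, possibly nonlinear and interactive, can deliver properties of $Y^TX$ itself. Assume $n\ge(m/\delta)^{C_0}$, where $C_0$ is a large absolute constant. For each $M$ with $\|M\|\le1$ we construct well-conditioned random bases with $Y^TX$ within $\delta$ of $M$, with probability at least $1-\delta$. On these bases, every protocol in which the two sides send $a$ and $b$ bits can be simulated, up to total variation distance $\delta$, with $a/n$ products with $M$ and $b/n$ products with $M^T$. A converse holds up to a factor $O(\log n)$. Hence every matrix–vector lower bound for a task that tolerates perturbations of size $\delta$ becomes a lower bound on communication. We deduce worst-case bounds, tight up to a factor $O(\log n)$, for biorthogonalization, oblique projection and the estimation of $\sigma_{\min}(Y^TX)$.

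## 1. Introduction

Two-sided methods work with a right basis $X\in\mathbb R^{n\times m}$ and a left basis $Y\in\mathbb R^{n\times m}$, which interact through the small matrix $Y^TX$. Biorthogonalization factors this matrix, an oblique projection solves a linear system with it, and breakdown is caused by the singularity of one of its leading blocks.

Grigori, Piccinini and Simunec [14] proposed to work with $(\Omega Y)^T\Omega X$ instead, where $\Omega$ is a random matrix with few rows. The information that passes between the two sides then no longer grows with $n$. The price is that a different problem is solved. A sketch preserves inner products only up to an absolute error [14, Remark 4.3], so the computed bases need not be close to biorthogonal. Likewise, the two projected matrices of the resulting Lanczos method need not be similar [14, Section 5.3]. For orthogonal projections such differences can be repaired [16, 13]. It is natural to ask whether a better compression can repair them in the two-sided case.

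There is one obvious way to obtain exact information. The right side sends $Xv$, from which the left side computes $(Y^TX)v$, or the roles are reversed. Each product costs one vector of length $n$. The number of products needed is known for many tasks [5, 10, 18]. Those lower bounds do not apply to methods that sketch, quantize or hash the bases, since such methods have access to all the entries.

In this work we show that, for very tall bases and in the worst case, this additional freedom gains at most a logarithmic factor, whatever the task. The main result, Theorem 3.1, can be summarized as follows.

> Let $n\ge(m/\delta)^{C_0}$. Whatever can be computed about $Y^TX$ for all well-conditioned bases, with $a$ bits sent by the right side and $b$ bits by the left side, can be computed from $a/n$ products with $Y^TX$ and $b/n$ products with its transpose. This holds for $\|Y^TX\|\le1$, up to a perturbation of size $\delta$ and an additional failure probability $2\delta$.

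For example, computing bases with $\|P^TQ-I\|<1$ requires $nm-2$ bits, essentially one for each entry of $X$, even if $X$, $Y$ and $Y^TX$ all have condition number at most $2$. Thus some change of problem, such as the one made in [14], is unavoidable if the communication is to be independent of $n$.

Results that transfer query lower bounds to communication are called lifting theorems. For randomized protocols they were proved by Göös, Pitassi and Watson [15] and by Chattopadhyay et al. [7]. There a query reads one Boolean coordinate, and each coordinate is encoded in its own block of the input. Our simulation follows the scheme of [15]: restore the spread of the inputs after each message, and query what is no longer spread. Here, however, the queries range over all real directions, and the $m^2$ inner products share the same $2m$ vectors. Real inner products are also not equidistributed, and their smoothness has to be proved by other means.

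The closest results in linear algebra concern individual problems. They include a single real inner product [6, 12], approximate null vectors under one-way communication [8], and singularity over finite fields [19]. We are not aware of a published general transfer theorem for real matrix–vector products.

Section 2 describes the two models. Section 3 states the theorem and presents the simulation, which rests on a smoothness property proved in Section 4. Applications are given in Section 5 and concluding remarks in Section 6.

### 1.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. For a subspace $\mathcal V\subset\mathbb R^m$, $V$ is a fixed orthonormal basis and $P_{\mathcal V}$ is the orthogonal projector. Matrices are identified with vectors when convenient. For a random $X$ we set $\bar X=\mathbb EX$ and $\tilde X=X-\bar X$. Relative entropy is denoted by $\mathrm{KL}$, and logarithms are natural. For measures, $\nu\le c\rho$ means $d\nu/d\rho\le c$.

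## 2. Preliminaries

### 2.1. Protocols

The *right side* holds $X$ and the *left side* holds $Y$. A deterministic protocol is a binary tree. At each node one side sends a bit, which is an arbitrary Borel function of its own matrix, and each leaf carries an output. A randomized protocol is a deterministic one chosen at random, independently of the input. It has *cost* $(a,b)$ if the right side never sends more than $a$ bits and the left side never sends more than $b$. Local computation is free, and the protocol may depend on public data such as a right-hand side.

For instance, consider an algorithm that makes $p$ passes over $X$ followed by $Y$, and keeps its state and final answer in $B$ bits. It is a protocol of cost $(pB,pB)$.

We use the standard fact that independent inputs remain independent after conditioning on the messages.

### 2.2. Matrix–vector algorithms

A *matrix–vector algorithm* accesses $M\in\mathbb R^{m\times m}$ only through exact products $Mv$ and $M^Tu$. It may be randomized and adaptive, and all other computation is free. Such an algorithm can be run as a protocol, at the price of a small perturbation.

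**Proposition 2.1.** *Let $2\le m\le n$ and $1/n\le\delta\le1/2$. For every matrix–vector algorithm with $q$ products there is a protocol with $O(qn\log n)$ bits and the following property. If $\|X\|,\|Y\|\le n$, its output is within total variation distance $\delta$ of the output of the algorithm on $Y^TX+E$, where $E$ has independent $N(0,\delta^3/m^2)$ entries. Moreover, $\|E\|_F\le\delta$ with probability at least $1-\delta$.*

*Proof.* We may assume that each query is a unit vector orthogonal to the earlier queries on the same side, so that $q\le2m$. Let $\mathcal U$ be the span of the earlier left queries. The new information in a right query $v$ is $P_{\mathcal U^\perp}(Y^TX+E)v$. Given the past, $P_{\mathcal U^\perp}Ev$ is a fresh isotropic Gaussian vector in $\mathcal U^\perp$.

The right side sends a rounded $Xv$, and the left side returns $Y^TXv$ with error at most $n^{-6}$. This takes $O(n\log n)$ bits. Both sides then project onto $\mathcal U^\perp$ and add shared Gaussian noise. Rounding changes the law of the answer by at most $n^{-6}m\delta^{-3/2}\le\delta/(2m)$ in total variation. Left queries are symmetric. The last claim is Markov's inequality. ∎

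### 2.3. Cumulants

We denote by $\kappa_j(x)$ the $j$th cumulant tensor of a random vector $x$. Moments are sums, over set partitions, of products of cumulants. Counting permutations by their cycles gives
$$\sum_{\pi}\prod_{I\in\pi}(|I|-1)!=d!,\tag{2.1}$$
where $\pi$ runs over the partitions of $\{1,\dots,d\}$.

We also use the formula of Leonov and Shiryaev [3]. The joint cumulant of $d$ products of random variables is a sum over those partitions of all the factors that connect the $d$ products. Each term is the product of the joint cumulants of the blocks.

## 3. Simulation of protocols by matrix–vector products

**Theorem 3.1.** *There are absolute constants $C_0,C_1$ with the following property. Let $m\ge2$, $0<\delta\le1/2$ and $n\ge(m/\delta)^{C_0}$, and set $t=(m/\delta)\log n$. For each $M\in\mathbb R^{m\times m}$ with $\|M\|\le1$ there is a distribution $\mu_M$ of pairs $X,Y\in\mathbb R^{n\times m}$ such that:*

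*(i) Always $\operatorname{cond}(X),\operatorname{cond}(Y)\le2$ and $\|X\|^2,\|Y\|^2\le t^{C_1}\sqrt n\le n$. With probability at least $1-\delta$, $\|Y^TX-M\|_F\le\delta$.*

*(ii) For every randomized protocol of cost $(a,b)$ there is a matrix–vector algorithm that uses at most $a/n$ products with $M$ and at most $b/n$ products with $M^T$. For every $M$ with $\|M\|\le1$, its output is within total variation distance $\delta$ of the output of the protocol on $(X,Y)\sim\mu_M$.*

**Remark 3.2.** The ranges of $X$ and $Y$ are nearly orthogonal, and this is necessary. A Gaussian sketch with $s$ rows satisfies
$$\mathbb E\|(\Omega Y)^T\Omega X-Y^TX\|_F^2\le2m^2\|X\|^2\|Y\|^2/s.$$
If $\|X\|\|Y\|\le n^{1/2-\varepsilon}$ and $m,\delta$ are fixed, it reveals $Y^TX$ to accuracy $\delta$ with $o(n)$ bits. So the exponent $1/2$ in (i) cannot be lowered.

**Remark 3.3.** Long words play no role. Rounding the entries to multiples of $n^{-3}$ preserves (i) up to constant factors, and a protocol on rounded inputs is a protocol on real inputs. The theorem therefore covers entries with $O(\log n)$ bits.

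### 3.1. The input distribution

Throughout the proof, $t^{O(1)}$ has an absolute exponent that does not depend on $C_0$. By taking $C_0$ large, we may assume that $t$ exceeds any given constant and that $n$ exceeds any given power of $t$.

Let $K=O(\log m)$ be the least positive integer with $(31/30)^K>1+mK$, and set
$$s_0=2^{-K},\qquad\lambda=s_0/m,\qquad\tau=\lambda t^{-7},\qquad\sigma=\tau t^{-3},\qquad D=t^3 .$$
Note that $1/\sigma=t^{O(1)}$.

Let $\mathcal B$ be the compact set of $n\times m$ matrices whose singular values lie in $[\frac23\sqrt n,\frac43\sqrt n]$. A standard Gaussian matrix lies outside $\mathcal B$ with probability at most $2e^{-n/32}$ [9]. Let $\mathbb P$ be the law of two independent standard Gaussian matrices $X,Y$ conditioned to lie in $\mathcal B$. Define
$$S=\frac{Y^TX}{\sqrt n},\qquad g(Z)=e^{-\|Z\|_F^2/(2\sigma^2)},\qquad d\mathbb P_W=\frac{g(S-\tau W)}{\mathbb E\,g(S-\tau W)}\,d\mathbb P\quad(W\in\mathbb R^{m\times m}).$$
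We take $\mu_M$ to be the law of $(\tau\sqrt n)^{-1/2}(X,Y)$ under $\mathbb P_M$. The product of the rescaled bases is $S/\tau$. In the rest of the proof we work with the unscaled ones.

**Lemma 3.4.** *If $\|M\|\le1$, then $\mathbb E\,g(S-\tau M)\ge e^{-D}$. Consequently $\mathbb P_M\le e^D\mathbb P$, and Theorem 3.1(i) holds.*

*Proof.* Fix $Y\in\mathcal B$ and let $X$ be an unconditioned Gaussian matrix. The columns of $S$ are independent $N(0,Y^TY/n)$ vectors, so the density of $S$ is at least $e^{-2}4^{-m^2}$ on $\{\|S\|_F\le1\}$. Integrating over the cube of side $\sigma/m$ centered at $\tau M$ gives
$$\mathbb E\,g(S-\tau M)\ge e^{-3}\Big(\frac{\sigma}{4m}\Big)^{m^2}-2e^{-n/32}\ge e^{-D}.$$
Hence $\mathbb P_M(\|S/\tau-M\|_F>1/t)\le e^{D-t^4/2}\le\delta$. The other claims in (i) follow from the definition of $\mathcal B$. ∎

### 3.2. Spread distributions

Fix an $\varepsilon_0$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$, with $\varepsilon_0=s_0/(4m^2)$ and $|\mathcal N|\le(3/\varepsilon_0)^m$. For a subspace $\mathcal V$, let $\mathcal F(\mathcal V)$ be the finite family of nonzero subspaces spanned by vectors in $P_{\mathcal V^\perp}\mathcal N$.

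**Definition 3.5.** A law $\nu$ on $\mathcal B$ is *$(\mathcal V,B)$-spread* if the following holds for every $\mathcal V'\in\mathcal F(\mathcal V)$. Whenever $A$ is a Borel set whose sections $\{z:(w,z)\in A\}$ all have standard Gaussian measure at most $\varepsilon$,
$$\nu\{(XV,XV')\in A\}\le e^{B+n\dim\mathcal V'}\,\varepsilon .$$

If $\nu$ is $(\mathcal V,B)$-spread and $\nu'\le e^{B'}\nu$, then $\nu'$ is $(\mathcal V,B+B')$-spread.

The next proposition says that a pair of spread laws carries almost no information about one block of $W$. It is proved in Section 4.

**Proposition 3.6.** *Let $X$ and $Y$ be independent, with laws that are $(\mathcal V,n/2)$-spread and $(\mathcal U,n/2)$-spread, respectively. Let $L(W)=\mathbb E\,g(S-\tau W)$. If $\Delta=P_{\mathcal U^\perp}\Delta P_{\mathcal V^\perp}$ and $\|\Delta\|\le1$, then for all $W$*
$$L(W+\Delta)\le(1+t^{-3})L(W)+e^{-3D}.$$

### 3.3. General algorithm

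It suffices to simulate a deterministic protocol, since the algorithm can make the random choice itself. If $a\ge nm$ or $b\ge nm$, the algorithm can read all of $M$ and sample from $\mu_M$. We therefore assume $a,b<nm$.

We first add messages to the protocol. The right side maintains a public subspace $\mathcal V$, initially $\{0\}$. After each of its bits it runs the following loop.

Let $\nu$ be the law of $X$ under $\mathbb P$ given all messages so far. For $\mathcal V'\in\mathcal F(\mathcal V)$, let $f(z\mid w)$ be the conditional density under $\nu$ of $XV'$ given $XV=w$, relative to the standard Gaussian measure. Call $\mathcal V'$ *heavy* if $f(XV'\mid XV)>e^{n\dim\mathcal V'}$ at the actual input $X$. If a heavy subspace exists, the right side announces the first one in a fixed order, replaces $\mathcal V$ by $\mathcal V+\mathcal V'$, and repeats with the updated $\nu$. Otherwise it announces "done".

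The left side does the same with a subspace $\mathcal U$. A *step* consists of one original bit and the announcements that follow it.

Let $H_j$ be the history after $j$ steps, with subspaces $\mathcal U_j,\mathcal V_j$. Under $\mathbb P$, the inputs are independent given $H_j$. The matrix
$$M_j=M-P_{\mathcal U_j^\perp}MP_{\mathcal V_j^\perp}$$
is determined by $MV_j$ and $M^TU_j$.

**Algorithm 1** (Simulation of a protocol).

1. Start from the empty history $H_0$, with $M_0=0$.
2. Sample $H_{j+1}$ from $\mathbb P_{M_j}(\,\cdot\mid H_j)$.
3. If $\dim\mathcal V_{j+1}>a/n$ or $\dim\mathcal U_{j+1}>b/n$, stop with an arbitrary output.
4. Multiply the new directions of $\mathcal V_{j+1}$ by $M$ and those of $\mathcal U_{j+1}$ by $M^T$, and form $M_{j+1}$.
5. If the protocol has ended, return its output. Otherwise increase $j$ and go to line 2.

*Proof of Theorem 3.1(ii).* Line 3 enforces the bounds on the number of products. Set $L_H(W)=\mathbb E[g(S-\tau W)\mid H]$, with the expectation under $\mathbb P$. Call a complete history *good* if

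- (G1) each step has conditional $\mathbb P$-probability at least $e^{-3D}$;
- (G2) $L_{H_j}(M)\ge e^{-2D}$ for all $j$;
- (G3) at the end, $\dim\mathcal V\le a/n$ and $\dim\mathcal U\le b/n$.

*Most histories are good.* The subspaces announced by one side are described by at most $m$ net vectors, each with a time and a flag that marks the start of a new subspace. This leaves at most $(4nm|\mathcal N|+1)^m\le e^{D/2}$ possibilities. In particular, a step has at most $2e^{D/2}$ outcomes. So (G1) fails with $\mathbb P$-probability at most $4nm\,e^{D/2-3D}\le e^{-2D}$.

For (G3), fix $Y$. The history is then determined by the bits and announcements of the right side, which gives at most $2^{a+1}e^{D/2}$ candidates. Fix a candidate that announces $\mathcal V'_1,\mathcal V'_2,\dots$, of total dimension $k$.

For this candidate to occur, each $XV_i'$ must lie in a set determined by $XV_1',\dots,XV'_{i-1}$. By Markov's inequality, this set has Gaussian measure at most $e^{-n\dim\mathcal V_i'}$. The subspaces are mutually orthogonal, so these blocks are independent for an unconditioned Gaussian matrix. The candidate thus has probability at most $2e^{-nk}$. If $k>a/n$, then $nk\ge\max(a,n)$, and so
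$$\mathbb P(\dim\mathcal V>a/n)\le2^{a+2}e^{D/2-\max(a,n)}\le e^{-2D}.$$
The left side is treated in the same way.

Since $\mathbb P_M(H)=\mathbb P(H)L_H(M)/L_{H_0}(M)$, Lemma 3.4 shows that (G2) fails at a given $j$ with $\mathbb P_M$-probability at most $e^{-D}$. Using $\mathbb P_M\le e^D\mathbb P$ for (G1) and (G3), we obtain
$$\mathbb P_M(\text{not good})\le(2nm+4)e^{-D}\le\delta/2 .$$

*Good histories are sampled with nearly the right probability.* Let $\nu$ be the law of $X$ just before an announcement "done". The restriction of $\nu$ to inputs with no heavy subspace satisfies the inequality of Definition 3.5 with $B=0$. Before its first step, the law of a side is at most twice the Gaussian measure.

By (G1), it follows that the law of $X$ given $H_j$, and also its law given $H_{j+1}$, is $(\mathcal V_j,6D+1)$-spread. The same holds for $Y$ and $\mathcal U_j$. Proposition 3.6 with $\Delta=\pm(M-M_j)$, together with (G2), gives
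$$\left|\frac{L_H(M_j)}{L_H(M)}-1\right|\le2t^{-3}\qquad\text{for }H\in\{H_j,H_{j+1}\}.\tag{3.1}$$

Algorithm 1 produces a good complete history $H$ with probability
$$\mathbb P(H)\prod_j\frac{L_{H_{j+1}}(M_j)}{L_{H_j}(M_j)} .$$
The same expression with $M$ in place of every $M_j$ equals $\mathbb P_M(H)$. Both products telescope over each stretch on which $(\mathcal U_j,\mathcal V_j)$ is constant, and there are at most $2m+1$ stretches. By (3.1), the algorithm produces $H$ with probability at least
$$(1-4t^{-3})^{2m+1}\,\mathbb P_M(H)\ge(1-\delta/2)\,\mathbb P_M(H).$$
The total variation distance is therefore at most $\delta$. ∎

## 4. Theoretical analysis

We now prove Proposition 3.6. It is a relative estimate for a quantity that may be exponentially small, so absolute smoothness of $L$ would not suffice. We show that $L$ is close to a positive mixture of Gaussian functions, each of which is wide in the direction $\Delta$.

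### 4.1. Decomposition into regular laws

Let $h=1/(300m)$, and regard $X$ as a vector $x\in\mathbb R^{nm}$. For $x\sim\nu$, let $\hat\nu$ be the law of $z=\sqrt h\,x+w$, where $w$ is an independent standard Gaussian vector. Call $\nu$ *regular* if
$$\operatorname{Var}F(z)\le2\,\mathbb E\|\nabla F(z)\|^2\qquad\text{for all polynomials }F.\tag{4.1}$$

We decompose an arbitrary law into regular ones, in the spirit of the low-entropy decompositions of [11, 2]. The argument adapts the variational view of strong data processing inequalities [1] and the variance splitting for Gaussian convolutions used in [4].

For laws on $\mathcal B$, with means $\bar x_\nu$, define
$$r_\nu(x)=\mathrm{KL}\big(N(\sqrt h\,x,I)\,\|\,\hat\nu\big)+h\|x-\bar x_\nu\|^2,\qquad\Phi(\nu)=\mathbb E_\nu r_\nu,$$
$$\Psi(\nu',\nu)=\mathrm{KL}(\hat\nu'\|\hat\nu)+h\|\bar x_{\nu'}-\bar x_\nu\|^2 .$$
Expanding the definitions gives
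$$\mathbb E_{\nu'}r_\nu=\Phi(\nu')+\Psi(\nu',\nu).\tag{4.2}$$
The squared diameter of $\mathcal B$ is at most $16nm$. Convexity of $\mathrm{KL}$ then gives $0\le r_\nu\le24hnm=0.08n$. The function $r_\nu$ is continuous. The functional $\Phi$ is weakly continuous, because the densities of the laws $\hat\nu$ lie between fixed Gaussian envelopes.

**Lemma 4.1.**

*(i) For every law $\rho$ on $\mathcal B$ there is a law $\nu_1\le e^{0.32n}\rho$ such that $4\Psi(\nu',\nu_1)\le\mathrm{KL}(\nu'\|\nu_1)$ for all $\nu'$.*

*(ii) If $\nu_1$ has the latter property and $\rho\le e^B\nu_1$ is a law, there is a regular law $\nu_2\le e^{0.16n}\rho$ with $\|\bar x_{\nu_2}-\bar x_{\nu_1}\|^2\le B/(2h)$.*

*Proof.* For $\beta>0$ and continuous $\varphi$, consider
$$J(\nu')=\mathrm{KL}(\nu'\|\rho)+\beta\Phi(\nu')-\mathbb E_{\nu'}\varphi .$$
By compactness and lower semicontinuity, $J$ attains its minimum $c$ at some $\nu$. By (4.2),
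$$J(\nu')+\beta\Psi(\nu',\nu)=\mathrm{KL}(\nu'\|\rho)+\mathbb E_{\nu'}(\beta r_\nu-\varphi).$$
The left side also has minimum $c$ at $\nu'=\nu$. By the Gibbs variational principle, $d\nu/d\rho=e^{c+\varphi-\beta r_\nu}$, and the right side equals $c+\mathrm{KL}(\nu'\|\nu)$. Since $J\ge c$,
$$\beta\Psi(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)\qquad\text{for all }\nu'.\tag{4.3}$$

For (i), take $\beta=4$ and $\varphi=0$, and use $c\le J(\rho)\le0.32n$.

For (ii), take $\beta=2$ and $\varphi=2r_{\nu_1}$, and call the minimizer $\nu_2$. Now $J=\mathrm{KL}(\cdot\|\rho)-2\Psi(\cdot,\nu_1)$. So $c\le J(\rho)\le0$, and $\nu_2\le e^{0.16n}\rho$. Moreover,
$$4\Psi(\nu_2,\nu_1)\le\mathrm{KL}(\nu_2\|\nu_1)\le\mathrm{KL}(\nu_2\|\rho)+B\le2\Psi(\nu_2,\nu_1)+B,$$
which bounds the distance between the means.

It remains to prove regularity. Apply (4.3) to $\nu'=(1+\varepsilon f)\nu_2$, with $f$ bounded and centered, and let $\varepsilon\to0$. This gives $\mathbb E(\mathbb E[f\mid z])^2\le\frac12\mathbb Ef^2$. Passing to the adjoint operator gives $\operatorname{Var}\mathbb E[F(z)\mid x]\le\frac12\operatorname{Var}F(z)$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(F(z)\mid x)\le\mathbb E\|\nabla F(z)\|^2$. Adding the last two bounds proves (4.1). ∎

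**Lemma 4.2.** *If $x$ has a regular law, then for $j\ge2$ and every unit vector $v$, the contraction of $\kappa_j(x)$ with $v$ satisfies*
$$\|\kappa_j(x)[v]\|_F\le\omega_j:=(2/h)^{j/2}(j-1)!.$$
*In particular, $\|\kappa_2(x)\|\le\omega_2$ and $\|\kappa_j(x)\|_F\le\sqrt{nm}\,\omega_j$.*

*Proof.* Define the Appell polynomials $A_j$ of $z$ by
$$\frac{e^{\langle u,z\rangle}}{\mathbb Ee^{\langle u,z\rangle}}=\sum_j\frac{\langle A_j(z),u^{\otimes j}\rangle}{j!}.$$
Then $A_0=1$ and $\mathbb EA_j=0$ for $j\ge1$. For a symmetric tensor $T$ we have $\partial_i\langle A_j,T\rangle=j\langle A_{j-1},T[e_i]\rangle$. Induction with (4.1) gives $\mathbb E\langle A_j,T\rangle^2\le2^jj!^2\|T\|_F^2$.

Multiplying the generating function by $\langle v,z\rangle$ and taking expectations gives $\kappa_{j+1}(z)[v]=\mathbb E[\langle v,z\rangle A_j]$. Since $\operatorname{Var}\langle v,z\rangle\le2$, the Cauchy–Schwarz inequality yields $\|\kappa_{j+1}(z)[v]\|_F\le2^{(j+1)/2}j!$. Finally, $\kappa_j(z)=h^{j/2}\kappa_j(x)$ for $j\ge3$, and $\kappa_2(z)\succeq h\kappa_2(x)$. ∎

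**Lemma 4.3.** *Let $\nu,\nu'$ be laws on $\mathcal B$. Apart from a nonnegative remainder of mass at most $4e^{-5D}$, the measure $\nu\otimes\nu'$ is a finite positive combination of products $\nu_2\otimes\nu_2'$ of regular laws such that:*

*(i) $\nu_2\le e^{n/2}\nu$ and $\nu_2'\le e^{n/2}\nu'$;*

*(ii) under $\nu_2\otimes\nu_2'$, $\|\bar Y^T\tilde X+\tilde Y^T\bar X\|_F\le t^{O(1)}$ with probability at least $1-e^{-5D}$.*

*Proof.* As long as the remaining part of $\nu$ has mass $p\ge e^{-5D}$, normalize it, apply Lemma 4.1(i), and subtract $pe^{-0.32n}\nu_1$. This stops after finitely many steps, and each component satisfies $\nu_1\le e^{0.32n+5D}\nu$. Do the same with $\nu'$.

Fix a pair $\nu_1,\nu_1'$, with means $X_1,Y_1$. Partition $\mathcal B$ according to the integer parts of the entries of $Y_1^TX$. There are at most $(8n+1)^{m^2}\le e^D$ cells. Decompose the restriction of $\nu_1$ to each cell in the same way, now using Lemma 4.1(ii) with $B=6D$, until less than $e^{-6D}$ of its mass remains. Treat $\nu_1'$ likewise, using $Y^TX_1$, and multiply out. The total remainder is at most $4e^{-5D}$, and (i) holds because $0.48n+11D\le n/2$.

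For (ii), write $\bar Y^T\tilde X=Y_1^T\tilde X+(\bar Y-Y_1)^T\tilde X$. The entries of the first term are at most $1$ in modulus, since $\nu_2$ lives on one cell. Those of the second are linear forms in $\tilde X$ of norm at most $\sqrt{3D/h}$.

By Lemma 4.2 and (2.1), $\mathbb E\langle v,\tilde x\rangle^j\le j!\,(2/h)^{j/2}$ for unit $v$ and even $j$. Hence $|\langle v,\tilde x\rangle|\le ej\sqrt{2/h}$ except with probability $e^{-j}$. Take $j=2\lceil3D\rceil$, treat $\tilde Y^T\bar X$ in the same way, and apply a union bound over the $2m^2$ entries. ∎

### 4.2. Cumulants of the product

**Lemma 4.4.** *Let $X,Y$ be independent with regular laws, and let $T=\tilde Y^T\tilde X/\sqrt n$. Each entry of $T$ has variance at most $4h^{-2}$. Each joint cumulant of $d\ge3$ entries has modulus at most $d!^2\zeta^d$, where $\zeta=(2/h)\,m^{5/12}n^{-1/12}$.*

*Proof.* Each entry has the form $\tilde y^TB\tilde x$ with $\|B\|=n^{-1/2}$ and $\|B\|_F=1$. Together with Lemma 4.2, this gives the variance bound.

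In the Leonov–Shiryaev formula, singleton blocks vanish, and so do blocks that mix $x$ and $y$. Each remaining term is a connected bipartite tensor network with $d$ edges. Each edge carries a matrix $B$, and each vertex of degree $j\ge2$ carries $\kappa_j(x)$ or $\kappa_j(y)$. Put $N=nm$. We claim that the modulus of such a network is at most
$$N^{5d/12}\,n^{-d/2}\prod_{\text{vertices}}\omega_{\deg}.\tag{4.4}$$

If all degrees equal $2$, the network is the trace of a product of $N\times N$ matrices. Then (4.4) follows from $N\le N^{5d/12}$.

Otherwise, absorb the vertices of degree $2$ into the edges, using spectral norms. This leaves $v$ vertices of degree at least $3$ and $e$ edges, of which $\ell$ are loops. Contracting a loop multiplies the Frobenius norm by at most $\sqrt N$ times the spectral norm of the matrix on the loop. A network without loops is bounded by the product of the Frobenius norms of its tensors and the spectral norms of its edges, by repeated use of the Cauchy–Schwarz inequality. The resulting power of $N$ is therefore $(v+\ell)/2$.

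We have $3v\le2e$. The original graph has no loops, so $e+\ell\le d$ and $\ell\le d/2$. Thus $v+\ell\le2d/3+\ell/3\le5d/6$, which proves (4.4). Summing over the partitions of the $x$ factors and of the $y$ factors with (2.1) completes the proof. ∎

### 4.3. A lower bound on the variance

**Lemma 4.5.** *Let $X,Y$ be independent, with laws that are $(\mathcal V,n)$-spread and $(\mathcal U,n)$-spread, and let $T=\tilde Y^T\tilde X/\sqrt n$. For every $\Xi\in\mathbb R^{m\times m}$,*
$$\operatorname{Var}\langle\Xi,T\rangle\ge\lambda^2\|P_{\mathcal U^\perp}\Xi P_{\mathcal V^\perp}\|_F^2 .$$

*Proof.* Let $X^\circ$ be the residual of the best affine prediction of $X$ from $XV$, and let $\Gamma_X$ be its covariance. Then $X^\circ V=0$ and $\Gamma_X\preceq\operatorname{Cov}(X)$. Define $Y^\circ$ and $\Gamma_Y$ similarly.

Write $\langle\Xi,Y^TX\rangle=y^TB_\Xi x$, and set $\mathcal T(\Xi)=\Gamma_Y^{1/2}B_\Xi\Gamma_X^{1/2}$. Then
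$$n\operatorname{Var}\langle\Xi,T\rangle=\operatorname{tr}\big(B_\Xi^T\operatorname{Cov}(Y)B_\Xi\operatorname{Cov}(X)\big)\ge\|\mathcal T(\Xi)\|_F^2\ge\frac{\|\mathcal T(\Xi)\|_*^2}{nm}.\tag{4.5}$$
The matrix $\mathcal T(\Xi)$ depends only on $P_{\mathcal U^\perp}\Xi P_{\mathcal V^\perp}$. We may therefore replace $\Xi$ by this block and normalize its singular values as $1=\theta_1\ge\dots\ge\theta_m$. By (4.5), it suffices to prove $\|\mathcal T(\Xi)\|_*\ge ns_0$.

*An upper bound.* For unit $u,v$ we have $\|\mathcal T(uv^T)\|_*\le(\mathbb E\|Y^\circ u\|^2\,\mathbb E\|X^\circ v\|^2)^{1/2}\le4n$. Hence, for every $E$,
$$\|\mathcal T(E)\|_*\le4n\|E\|_*.\tag{4.6}$$

*A lower bound.* Let $\mathcal V'\in\mathcal F(\mathcal V)$ have dimension $k$. Let $d=nk$ and $\Gamma=\operatorname{Cov}(X^\circ V')$. Spreadness implies that $\Gamma$ is nonsingular. With probability at least $1/2$, the vector $X^\circ V'$ lies in the ellipsoid $\{z^T\Gamma^{-1}z\le2d\}$. By a volume bound, each translate of this ellipsoid has Gaussian measure at most $(2e)^{d/2}(\det\Gamma)^{1/2}$. Definition 3.5 gives
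$$\tfrac12\le e^{2d}(2e)^{d/2}(\det\Gamma)^{1/2},$$
so $(\det\Gamma)^{1/(2d)}\ge e^{-3}$. The same holds for any $\mathcal U'\in\mathcal F(\mathcal U)$ of dimension $k$. The arithmetic–geometric mean inequality for singular values now gives, for $\Theta\in\mathbb R^{k\times k}$,
$$\|\mathcal T(U'\Theta V'^T)\|_*\ge nk\,e^{-6}|\det\Theta|^{1/k}.\tag{4.7}$$

*Choice of $k$.* Let
$$F(s)=\sum_j\log(1+\theta_j/s),\qquad G(s)=\sum_j\min(1,\theta_j/s).$$
Termwise comparison gives $F(s/2)-F(s)\ge0.4\,G(s)$. Suppose that $F(s)<12G(s)$ for $s=1,\frac12,\dots,2^{1-K}$. Then
$$(31/30)^KF(1)\le F(2^{-K})\le F(1)+mK\log2\le(1+mK)F(1),$$
contrary to the definition of $K$. So $F(s)\ge12G(s)$ for some $s\in[s_0,1]$.

Write $G=G(s)$. Let $k\ge1$ be the number of $\theta_j\ge s$, and let $\theta$ be their geometric mean. Since $F(s)\le k\log(\theta/s)+G$ and $G\ge k$,
$$k\theta\ge sk\,e^{11G/k}\ge e^{11}sG,\qquad\sum_{j>k}\theta_j\le s(G-1).$$

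*Conclusion.* Approximate the first $k$ left and right singular vectors of $\Xi$ by net vectors, and project these onto $\mathcal U^\perp$ and $\mathcal V^\perp$. We obtain $\mathcal U'\in\mathcal F(\mathcal U)$ and $\mathcal V'\in\mathcal F(\mathcal V)$ of dimension $k$, whose projectors are within $\sqrt m\,\varepsilon_0$ of those of the singular subspaces.

So $\Xi'=P_{\mathcal U'}\Xi P_{\mathcal V'}$ is within $2m^{3/2}\varepsilon_0\le s/2$ of the rank-$k$ truncation of $\Xi$, in nuclear norm. Its $j$th singular value is at least $\theta_j/2$ for $j\le k$, and $\|\Xi-\Xi'\|_*\le sG$. By (4.6) and (4.7),
$$\|\mathcal T(\Xi)\|_*\ge nsG\,(e^5/2-4)\ge ns_0 .\qquad∎$$

### 4.4. Proof of Proposition 3.6

For nonnegative numbers, write $A\approx B$ if each is at most $1+O(t^{-4})$ times the other plus $O(e^{-5D})$. This relation is preserved by mixtures and by a bounded number of concatenations.

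Apply Lemma 4.3. Since $0\le g\le1$, it suffices to prove $L(W+\Delta)\approx L(W)$ for one component $\nu_2\otimes\nu_2'$. Its factors are regular, and they are $(\mathcal V,n)$-spread and $(\mathcal U,n)$-spread.

Let $T=\tilde Y^T\tilde X/\sqrt n$ have covariance $\Sigma$, and let $z=\tau W-\bar Y^T\bar X/\sqrt n$. By Lemma 4.3(ii), $S-\tau W$ differs from $T-z$ by at most $t^{O(1)}/\sqrt n\le\sigma t^{-6}$ in Frobenius norm, except with probability $e^{-5D}$. Lemma A.1 with covariance zero gives $L(W)\approx\mathbb E\,g(T-z)$.

Lemmas 4.4 and A.2 give $\mathbb E\,g(T-z)\approx\gamma_\Sigma(z)$, where $\gamma_\Sigma$ is defined in Appendix A. In the same way, $L(W+\Delta)\approx\gamma_\Sigma(z+\tau\Delta)$.

By Lemma 4.5, $\langle\Delta,\Xi\rangle\le\lambda^{-1}\|\Delta\|_F\langle\Xi,\Sigma\Xi\rangle^{1/2}$ for all $\Xi$. Hence $|\tau\Delta|_\Sigma\le\tau\sqrt m/\lambda\le t^{-6}$. Lemma A.1 now gives $\gamma_\Sigma(z+\tau\Delta)\approx\gamma_\Sigma(z)$. ∎

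## 5. Application to biorthogonalization and oblique projection

In this section $n\ge m^C$ for a sufficiently large absolute constant $C$, and $m\ge2$. Protocols have cost $(a,b)$. They are only required to work when $\operatorname{cond}(X),\operatorname{cond}(Y)\le2$.

### 5.1. Biorthogonal bases

**Corollary 5.1.** *Suppose that whenever $\operatorname{cond}(Y^TX)\le2$, with probability at least $2/3$, the right side ends with a basis $Q=XR$ and the left side with a basis $P=YR'$ such that $\|P^TQ-I\|<1$. Then $a+b\ge nm-2$.*

*Proof.* The condition implies $\det(P^TQ)>0$. After the two sides send the signs of $\det R$ and $\det R'$, the sign of $\det(Y^TX)$ is known. Apply Theorem 3.1 with $\delta=1/20$. We obtain an algorithm with at most $(a+b+2)/n$ products that finds $\det M$, for every orthogonal $M$, with probability greater than $1/2$.

Let $M$ be Haar distributed. A product with $M$ or with $M^T=M^{-1}$ reveals one pair $(v,Mv)$. After fewer than $m$ products, the conditional law of $M$ is invariant under right multiplication by a reflection that fixes all these $v$. So $\det M$ is still uniform on $\{\pm1\}$, and $m$ products are needed. ∎

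By comparison, the process of [14] with a sketch of $s$ rows exchanges $O(sm)$ numbers, whatever the value of $n$.

### 5.2. A single projection, and the distance to breakdown

The oblique projection of a vector $w$ is $Xc$, where $Y^TXc=f$ and $f=Y^Tw$. We treat $f$ as public. We use the following lower bounds, valid for $m$ larger than an absolute constant.

- **(a)** [10, Theorem 2.8] Let $\kappa\ge2$ and $m\ge C\kappa^{13}$. Reaching relative residual $1/m$ with probability $5/6$, for all systems of condition number at most $\kappa$, needs at least $\frac18\kappa\log m$ products with $M$ and $M^T$.
- **(b)** [10, Theorem 1.2] Without products with $M^T$, reaching relative residual $1/2$ with probability $2/3$ for all orthogonal systems needs at least $m/2$ products.
- **(c)** [5] Let $W=GG^T/m$, with $G$ an $m\times m$ standard Gaussian matrix. Any estimate of $\lambda_{\min}(W)$ from at most $m/2$ products has error at least $1/(4m^2)$ with probability at least an absolute constant $c_0>0$.

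**Corollary 5.2.** *Let $m$ exceed an absolute constant, and consider protocols with success probability at least $0.9$.*

*(i) Let $\kappa\ge4$ and $m\ge C\kappa^{13}$. Solving $Y^TXc=f$ to relative residual $1/(2m)$, whenever $\operatorname{cond}(Y^TX)\le\kappa$, requires $a+b\ge n(\frac1{16}\kappa\log m-1)$.*

*(ii) Solving it to relative residual $1/4$, whenever $\operatorname{cond}(Y^TX)\le2$, requires $b\ge n$ or $a\ge nm/2$.*

*(iii) Estimating $\sigma_{\min}(Y^TX)$ within $m^{-3}$, whenever $\|Y^TX\|\le2$, requires $a+b=\Omega(nm)$.*

*Proof.* For (i), let $\operatorname{cond}(A)\le\kappa/2$. One product gives access to $M=A/(\kappa\|Ae_1\|)$, which satisfies $\|M\|\le1$ and $\sigma_{\min}(M)\ge2\kappa^{-2}$. Take $\delta=1/(20m\kappa^2)$.

If $\|Y^TX-M\|\le\delta$, then $\operatorname{cond}(Y^TX)\le\kappa$. A correct output then satisfies $\|c\|\le2\kappa^2\|f\|$, and hence $\|Mc-f\|\le\|f\|/m$. The simulation achieves this with probability at least $0.9-2\delta\ge5/6$. Now apply (a) with $\kappa/2$.

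For (ii), suppose $b<n$. Then the simulation never uses $M^T$. With $\delta=1/20$, it solves every orthogonal system to relative residual $1/2$ with probability at least $0.8$. Now apply (b).

For (iii), take $M=W/5$ and $\delta=m^{-3}$. Whenever $\|W\|\le5$, the simulation estimates $\lambda_{\min}(W)$ within $10m^{-3}$ with probability at least $0.8$. The median of a constant number of runs fails with probability below $c_0/2$, and the probability that $\|W\|>5$ tends to zero. Now apply (c). ∎

For inputs with $O(\log n)$-bit entries, these bounds are attained up to a factor $O(\log n)$. In Corollary 5.1 and in (ii) and (iii), it suffices to send $X$ and return the answer. In (i), run conjugate gradients on the normal equations as in Proposition 2.1, with the precision adjusted to the scale of the input. The same method solves the problem in (ii) with $O(n\log n)$ bits in each direction. Restricting the left side to fewer than $n$ bits therefore increases the cost by a factor $\Omega(m/\log n)$.

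## 6. Concluding remarks

For very tall bases, Theorem 3.1 and Proposition 2.1 identify the communication needed for any task on $Y^TX$ that tolerates small perturbations. Up to a factor $O(\log n)$, it is $n$ times the number of matrix–vector products that the task needs. Any further lower bound for such a task in the matrix–vector model can be transferred in the same way as those of Section 5.

The result has several limits. The exponent $C_0$ given by the proof is large, and we do not know whether $n=O(m)$ suffices. The bounds are for the worst case, which requires nearly orthogonal ranges (Remark 3.2). The model separates the left basis from the right one, and we make no claim about distributing their rows among processors. Finally, the simulation preserves the amount of communication in each direction, but we have not shown that it preserves the number of rounds.

## Appendix A. Two technical lemmas

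For a covariance matrix $\Sigma$ on $\mathbb R^{m^2}$, let $\gamma_\Sigma(z)=\mathbb E\,g(T_0-z)$ with $T_0\sim N(0,\Sigma)$. Then $\gamma_0=g$, and
$$\gamma_\Sigma(z)=c_\Sigma\,e^{-|z|_\Sigma^2/2},\qquad|z|_\Sigma=\|(\Sigma+\sigma^2I)^{-1/2}z\|,\qquad c_\Sigma\le1 .$$
We extend $\gamma_\Sigma$ holomorphically to complex arguments.

**Lemma A.1.** *If $z$ is real, $w$ is complex and $|w|_\Sigma\le\eta\le1$, then*
$$|\gamma_\Sigma(z+w)|\le e^{5\eta\sqrt D}\gamma_\Sigma(z)+e^{-5D}.$$

*Proof.* We have $|\gamma_\Sigma(z+w)|\le\gamma_\Sigma(z)e^{\eta|z|_\Sigma+\eta^2/2}$. This is at most the first term if $|z|_\Sigma\le4\sqrt D$, and at most the second otherwise. ∎

The next lemma is a local version of the method of cumulants [17].

**Lemma A.2.** *Let $T\in\mathbb R^{m^2}$ be bounded and centered, with covariance $\Sigma$ such that $\|\Sigma\|\le t^{O(1)}$. Suppose its joint cumulants of order $d\ge3$ are at most $d!^2\zeta^d$ in modulus, where $\zeta\le t^{O(1)}n^{-1/12}$. If $C_0$ is large enough, then for all $z$*
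$$|\mathbb E\,g(T-z)-\gamma_\Sigma(z)|\le t^{-4}\gamma_\Sigma(z)+5e^{-5D}.$$

*Proof.* Put $\Lambda=5\sqrt D/\sigma$. Choose an even $p=t^{O(1)}$ with $6\cdot2^{-p}e^{2\|\Sigma\|\Lambda^2}\le e^{-5D}$, and put $r=pm\Lambda$. Define $c_\alpha$ by the formal series
$$\exp\sum_{d\ge3}\frac{\langle\kappa_d(T),u^{\otimes d}\rangle}{d!}=\sum_\alpha c_\alpha u^\alpha .$$
Since $pm^2\zeta r\le t^{O(1)}n^{-1/12}$,
$$\sum_{0<|\alpha|\le p}|c_\alpha|r^{|\alpha|}\le\exp\Big(\sum_{d=3}^p(pm^2\zeta r)^d\Big)-1\le t^{-5}.\tag{A.1}$$

Let $\phi(\xi)=\mathbb Ee^{i\langle\xi,T\rangle}$. Let $\psi(\xi)=\Pi(\xi)e^{-\xi^T\Sigma\xi/2}$, where $\Pi(\xi)=\sum_{|\alpha|<p}c_\alpha(i\xi)^\alpha$.

Fix $\xi$ with $\|\xi\|\le\Lambda$. The functions $s\mapsto\phi(s\xi)$ and $s\mapsto\psi(s\xi)$ have the same Taylor coefficients of order less than $p$. By (A.1), the coefficient of order $j$ has modulus at most $2^{1-j}e^{2\|\Sigma\|\Lambda^2}$. This holds for all $j$ in the case of $\psi$, and for $j\le p$ in the case of $\phi$. The Taylor remainder of $\phi$ at $s=1$ is at most $\mathbb E\langle\xi,T\rangle^p/p!$, which is the modulus of its coefficient of order $p$. Hence $|\phi(\xi)-\psi(\xi)|\le e^{-5D}$.

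Now let $\xi\sim N(0,\sigma^{-2}I)$, so that $g(y)=\mathbb Ee^{i\langle\xi,y\rangle}$. The event $\|\xi\|>\Lambda$ has probability at most $e^{-10D}$. Also $(\mathbb E|\Pi(\xi)|^2)^{1/2}\le2$ by (A.1), because $\sqrt{2p}/\sigma\le r$. The Cauchy–Schwarz inequality gives $\mathbb E|\phi(\xi)-\psi(\xi)|\le4e^{-5D}$. Multiplying by $e^{-i\langle\xi,z\rangle}$ and averaging, we obtain
$$\Big|\mathbb E\,g(T-z)-\sum_{|\alpha|<p}c_\alpha(-\partial)^\alpha\gamma_\Sigma(z)\Big|\le4e^{-5D}.$$

On the polydisc of radius $1/(m\Lambda)$ about $z$, Lemma A.1 applies with $\eta=1/(5\sqrt D)$. Cauchy's estimate and $\alpha!\le p^{|\alpha|}$ give
$$|\partial^\alpha\gamma_\Sigma(z)|\le r^{|\alpha|}\big(e\,\gamma_\Sigma(z)+e^{-5D}\big).$$
The term $\alpha=0$ equals $\gamma_\Sigma(z)$, and (A.1) bounds the others. ∎
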